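# The Price of Online Budget Maintenance in Pegasos

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for budgeted Pegasos depends on the average gradient error $\bar E$ caused by budget maintenance, and maintenance strategies are designed to make this error small. We study how close an online strategy can come to the smallest error $\bar E_B^*$ attainable in hindsight with $B$ support vectors. Our lower bounds use worst-case two-class streams and the Gaussian kernel on the line. For $1\le s\le B$, every deterministic strategy with budget $2B-s$ can be forced to have $\bar E=\Omega(\varepsilon)$ while $\bar E_B^*=O(\varepsilon^{s+1})$, with constants depending on $B$. No randomized strategy with budget $B$ stays within a constant factor of $\bar E_B^*$. Both results allow arbitrary placement of support vectors and unlimited computation. On well separated inputs, doubling the budget is a sharp threshold. With budget $(2-\gamma)B$, deterministic strategies lose a factor exponential in $B$. With budget $(2+\gamma)B$, a shrinking rule is within a constant factor of every budget-$B$ strategy that receives the same updates and keeps its support vectors among those inputs.

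## 1. Introduction

A kernel classifier trained on a long stream can store only a limited number of Support Vectors (SVs). Once this budget is reached, each new SV forces the learner to replace its model with a smaller one. Wang, Crammer & Vucetic (2010) analyzed this step for Pegasos (Shalev-Shwartz et al., 2007) by viewing it as an error in the gradient. Their bound on the excess objective consists of a vanishing term and the term $2\bar E/\sqrt\lambda$, where $\bar E$ is the average error and $\lambda$ is the regularization parameter. They concluded that maintenance should minimize $\bar E$, and they derived greedy removal, projection, and merging rules for this purpose. The same principle underlies later budgeted solvers (Wang et al., 2012; Glasmachers & Qaadan, 2018; Qaadan & Glasmachers, 2018).

In this paper, we ask whether any online strategy can minimize $\bar E$, even approximately. Following Sleator & Tarjan (1985), we compare it with the best strategy in hindsight and allow it a larger budget.

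We make three contributions. First, we show that for the Gaussian kernel no deterministic strategy with fewer than $2B$ SVs stays within a constant factor of the hindsight optimum $\bar E_B^*$. With equal budgets, it cannot guarantee $O((\bar E_B^*)^\theta)$ for any $\theta>1/(B+1)$. Second, we show that randomization does not give a constant factor at equal budgets, even for $B=1$. Third, we show that twice the budget is the threshold between an exponential and a constant loss for deterministic strategies on well separated inputs. The upper bound here is relative to strategies that receive the same updates and use those inputs as SVs.

The first two results rest on the effect that makes merging useful. An SV with a large coefficient can absorb the difference of two nearby examples by moving slightly. An SV with a coefficient near zero cannot, and the same difference then occupies two SVs. Our streams keep cancelling the coefficients of the online model, while a strategy that knows the stream keeps its own coefficients away from zero.

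To our knowledge, $\bar E$ has not previously been compared with its hindsight optimum. Analyses of budgeted perceptrons (Dekel et al., 2008; Liao et al., 2024) use a fixed classifier of bounded norm as the benchmark. The lower bound of Dekel et al. (2008) concerns what $B$ SVs can represent, and Cesa-Bianchi et al. (2015) restrict access to the kernel matrix. In our examples $B$ SVs are enough, and the loss comes only from not knowing the future. We borrow several tools. The rank argument in Lemma 2 is the one behind Prony's method. Theorem 2 uses a lower bound of Bubeck et al. (2023). Theorem 3 adapts the hypercube argument for generalized server problems (Koutsoupias & Taylor, 2004). Theorem 4 uses a signed version of the rule of Misra & Gries (1982), whose behavior with extra counters on insertion-only streams was studied by Berinde et al. (2010).

## 2. Budget Maintenance as an Online Problem

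Except in Section 4.3, inputs are real numbers, labels are $y_t=\pm1$, and $k(x,x')=\exp(-(x-x')^2/2)$. Other kernel widths follow by rescaling the inputs. We fix $0<\lambda\le1$, denote the feature map by $\Phi$, and let $M_B$ be the set of all expansions $\sum_{j=1}^B\alpha_j\Phi(z_j)$ with arbitrary real $\alpha_j$ and $z_j$.

### 2.1 Budgeted Pegasos

For two classes, write the weight matrix of Wang et al. (2010) as $\mathbf w_{t+1}=[W_t,-W_t]/(\lambda t)$. Their algorithm, BPegasos, starts from $W_0=0$ and computes

$$W_t=\Pi_t\big(W_{t-1}+\chi_t\,y_t\Phi(x_t)-e_t\big).$$

Here $\Pi_t$ projects onto the ball of radius $t\sqrt{\lambda/2}$. The indicator $\chi_t$ equals one when the hinge loss is positive, which for $t\ge2$ means $y_t\langle W_{t-1},\Phi(x_t)\rangle<\lambda(t-1)/2$.

A *strategy with budget $B$* is any rule that chooses $e_t$ so that $W_t\in M_B$. This includes removal, projection, and merging. The strategy is *online* if $e_t$ does not depend on later examples. On a stream of length $N$, its average gradient error is

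$$\bar E=\sqrt2\,\mathcal E/N,\qquad\text{where }\ \mathcal E=\sum_{t=1}^N\|e_t\|.$$

We denote by $\bar E_B^*$ the infimum of $\bar E$ on the given stream over all strategies with budget $B$.

### 2.2 The maintenance game

It is convenient to set aside the loss and the projection. In the *maintenance game*, a player starts from $V_0=0$ and receives updates $g_t=\pm\Phi(x_t)$ for $t=1,\dots,n$. After each update it chooses $V_t\in M_B$ and pays $\|\delta_t\|$, where

$$\delta_t=V_{t-1}+g_t-V_t .$$

We identify each update with the corresponding labeled example and write $G_t=g_1+\dots+g_t$.

**Lemma 1** Let $n>28/\lambda^2$. Consider the stream of length $N=2n$ that consists of $n$ examples at $x=0$ with labels $+1,-1,+1,\dots$, followed by $g_1,\dots,g_n$.

(a) An online strategy induces an online player with the same budget and with $\|V_t\|\le2n$. If $\max_t\|G_t\|\le\lambda n/8$ and this player pays $T$ in total, then $\mathcal E\ge\min\{\lambda n/8,\ T-7/\lambda\}$.

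(b) A play of cost $T$ with $\max_t\|V_t\|\le\lambda n/4$ yields a strategy with the same budget and $\mathcal E\le T+7/\lambda$.

**Proof:** For $t\le n$, let $Z_t\in\{0,\Phi(0)\}$ be the signed sum of the first $t$ examples, and let $D_t=W_t-Z_t$. Let $t>t_0=\lceil4/\lambda\rceil$. If $\chi_t=0$, then $y_t\langle D_{t-1},\Phi(0)\rangle\ge1$, so $\|D_{t-1}-y_t\Phi(0)\|\le\|D_{t-1}\|$. The projection does not increase the distance to $Z_t$, because the ball contains $Z_t$. Hence $\|D_t\|\le\|D_{t-1}\|+\|e_t\|$ for either value of $\chi_t$. Since $\|W_{t_0}\|\le t_0$,

$$\|W_n\|\le7/\lambda+\sum_{t\le n}\|e_t\|.\tag{1}$$

After round $n$, a model of norm below $\lambda n/2$ is unaffected by the projection and has positive loss on every example.

For (a), let $V_t=W_{n+t}$ for $t\ge1$. The projection gives $\|V_t\|\le2n$. Suppose that $\mathcal E\le\lambda n/8$. By (1) and induction, $W_{n+t}=W_n+G_t-\sum_{j\le t}e_{n+j}$, and its norm is at most $7/\lambda+\lambda n/4<\lambda n/2$. Thus $\delta_1=e_{n+1}-W_n$ and $\delta_t=e_{n+t}$ for $t>1$. By (1), $T\le\mathcal E+7/\lambda$.

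For (b), use one SV and $e_t=0$ in the first $n$ rounds. Then take $e_{n+1}=W_n+\delta_1$ and $e_{n+t}=\delta_t$ for $t>1$. ■

## 3. Analysis

We first develop a test showing that a model is far from every model with few SVs. For $u\in\mathbb R$ and $V=\sum_l\alpha_l\Phi(z_l)$, define the local moments

$$\mu_j^u(V)=\sum_l\alpha_l(z_l-u)^je^{-(z_l-u)^2/2}.$$

The numbers $\mu_j^u(V)/\sqrt{j!}$ are the coordinates of $V$ in an orthonormal basis of the feature space. Adding $\Phi(u)$ to $V$ increases $\mu_0^u$ by one, and adding the derivative $\Phi'(u)$ increases $\mu_1^u$ by one. Neither changes the other moments at $u$.

Our examples lie near *sites* $u_i=(i-1)L$, each declared *single* or *double*. The *block* $A_i(V)$ of a site is, respectively,

$$(\mu_0)\qquad\text{or}\qquad\begin{pmatrix}\mu_0&\mu_1\\ \mu_1&\mu_2\end{pmatrix},$$

with moments taken at $u_i$. By Bessel's inequality, $\|A_i(V)\|\le\sqrt2\|V\|$. We write $\sigma_{\min}$ for the smallest singular value.

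**Lemma 2** Suppose that the orders of the blocks add up to $B'+1$. For every $n$, the following hold when $L$ is large enough.

(a) If $V\in M_{B'}$ and $\|V\|\le2n$, then $\sigma_{\min}(A_i(V))\le1/n$ for some $i$.

(b) An update within distance one of a site changes the block of any other site by at most $1/n^2$ in norm.

(c) The kernel matrix of the sites has eigenvalues in $[1/2,2]$.

**Proof:** Parts (b) and (c) follow from the decay of the Gaussian. For (a), let $\psi(z)\in\mathbb R^{B'+1}$ have entries $(z-u_i)^je^{-(z-u_i)^2/4}$, where $j=0$ at single sites and $j\in\{0,1\}$ at double sites. The matrix $H=\sum_l\alpha_l\psi(z_l)\psi(z_l)^T$ has rank at most $B'$, so it is singular. Its diagonal blocks are the $A_i(V)$.

For distinct sites $u,v$ with midpoint $\bar u$,

$$e^{-(z-u)^2/4}e^{-(z-v)^2/4}=e^{-(u-v)^2/8}e^{-(z-\bar u)^2/2}.$$

An entry of $H$ outside the diagonal blocks is therefore a combination of $\mu_0^{\bar u},\mu_1^{\bar u},\mu_2^{\bar u}$ with coefficients $O((u-v)^2e^{-(u-v)^2/8})$. These entries tend to zero as $L$ grows, uniformly over $\|V\|\le2n$. The claim follows because $\sigma_{\min}$ is 1-Lipschitz in the operator norm. ■

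From now on, $L$ is chosen after $n$ so that Lemma 2 holds. The next lemma shows that a block with a large first moment cannot be nearly singular both before and after the update $\Phi(u)$.

**Lemma 3** Let $r,\omega\ge1$, and let $A$ be a double block with $|\mu_0|\le r\omega$ and $|\mu_1|\ge r$. Let $A'$ be obtained by adding one to $\mu_0$. Then

$$\max\{\sigma_{\min}(A),\sigma_{\min}(A')\}\ge1/(11\omega^2).$$

**Proof:** Let $D=\max\{|\det A|,|\det A'|\}$. The determinants differ by $\mu_2$, so $|\mu_2|\le2D$. Hence $\mu_1^2=\mu_0\mu_2-\det A\le3r\omega D$, which gives $r\le|\mu_1|\le3\omega D$. Both matrices thus have norm at most $2r\omega+|\mu_1|+|\mu_2|\le11\omega^2D$. For a $2\times2$ matrix, $\sigma_{\min}$ is the absolute determinant divided by the norm. ■

We now construct examples that change the first moment. In the rest of this section, constants in $O(\cdot)$ depend only on $B$. Let $1\le s\le B$, let $m$ be a large integer, and put $h=3/(s!\,m)$. With $\Delta_h$ denoting the forward difference, Newton's formula gives

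$$h\Phi'(u)=\sum_{i=1}^s\frac{(-1)^{i-1}}{i}\Delta_h^i\Phi(u)+O(h^{s+1}).$$

Multiplying by $s!$, we obtain integers $\gamma_0,\dots,\gamma_s$ with $\gamma_s\ne0$ such that

$$\sum_{j=0}^s\gamma_j\Phi(u+jh)=\frac3m\Phi'(u)+O(m^{-s-1}).\tag{2}$$

A *stencil* presents the left side of (2) as $\sum_j|\gamma_j|$ consecutive updates. A *push* consists of $m$ stencils, and a *pull* is a push with the labels reversed. A push takes $O(m)$ rounds and sums to $3\Phi'(u)+O(1/m)$. Such updates are cheap for a player that holds a large coefficient at $u$.

**Lemma 4** Let $r\ge1$, and let the model be $p_0\Phi(u)$ with $|p_0|\ge rm^s$. Consider a sequence of stencils of either sign and of individual updates $\pm\Phi(u)$. Suppose that the signed count of stencils stays in $[-rm,rm]$, that the signed count of individual updates stays in $[-1,1]$, and that both end at zero.

For large $m$, the sequence can be played at cost $O(m^{-s-1})$ per round, ending at $p_0\Phi(u)$. The play uses at most $s$ SVs while a stencil is unfinished and one SV at all other times.

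**Proof:** Replace each occurrence of $\Phi(u+sh)$ by

$$\frac1{\gamma_s}\Big(\frac3m\Phi'(u)-\sum_{j<s}\gamma_j\Phi(u+jh)\Big).$$

By (2), the modified updates satisfy $\|\tilde g_t-g_t\|=O(m^{-s-1})$. A modified stencil sums to exactly $\pm(3/m)\Phi'(u)$. Therefore

$$p_0\Phi(u)+\sum_{j\le t}\tilde g_j=p_t\Phi(u)+q_t\Phi'(u)+R_t,$$

where $p_t=p_0+O(1)$ and $q_t=O(r)$. The remainder $R_t$ is supported on the $s-1$ points $u+h,\dots,u+(s-1)h$ and vanishes between stencils.

Play $V_t=p_t\Phi(u+q_t/p_t)+R_t$. Define

$$F(p,q)=p\Phi(u+q/p)-p\Phi(u)-q\Phi'(u).$$

Then $\delta_t=g_t-\tilde g_t+F(p_{t-1},q_{t-1})-F(p_t,q_t)$. With $z=q/p=O(m^{-s})$, Taylor's formula gives

$$\partial_pF=\Phi(u+z)-z\Phi'(u+z)-\Phi(u)=O(z^2),\qquad\partial_qF=\Phi'(u+z)-\Phi'(u)=O(|z|).$$

One round changes $p$ by $O(1)$ and $q$ by $O(1/m)$. Hence $\|\delta_t\|=O(m^{-s-1}+m^{-2s})=O(m^{-s-1})$. At the end, $p_t=p_0$, $q_t=0$, and $R_t=0$. ■

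We can now prove the main result.

**Theorem 1** (*Lower bound for deterministic strategies*) For every $B\ge1$ there is a constant $C$ with the following property. Let $1\le s\le B$, let $m\ge m_0(B,\lambda)$ be an integer, and let $N\ge N_0(B,\lambda,m)$ be even. For every deterministic online strategy with budget $2B-s$, there is a stream of length $N$ on which

$$\bar E\ge\frac1{Cm}\qquad\text{and}\qquad\bar E_B^*\le\frac C{m^{s+1}}.$$

**Proof:** Let $n=N/2$ and consider the player given by Lemma 1(a). Use $B-s+1$ double sites, including $u_1$, and $s-1$ single sites. The orders of the blocks add up to $2B-s+1$, so Lemma 2 applies.

*The updates.* We proceed in epochs. Since the player is deterministic, we know its model $V$ at the start of each epoch. The *predicted block* of a site is its block computed from $V$ plus the updates made near that site so far in the epoch. An epoch has four steps.

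1. At each double site, let $a_i$ be an integer nearest to $\mu_0^{u_i}(V)$. Present $|a_i|$ updates with sum $-a_i\Phi(u_i)$.
2. At each double site with $|\mu_1^{u_i}(V)|<1$, present a push.
3. At each site, present $\Phi(u_i)$ if this increases $\sigma_{\min}$ of its predicted block.
4. Cancel the updates of Step 3, and then cancel each push by a pull.

*Cost of an epoch.* After Step 2, every predicted double block has $|\mu_0|\le1$ and $|\mu_1|\ge1$. After Step 3, it has $\sigma_{\min}\ge1/11$ by Lemma 3. Every predicted single block then has $\sigma_{\min}\ge1/2$.

By Lemma 2(a), one of the actual blocks at that moment has $\sigma_{\min}\le1/n$. By Lemma 2(b), it differs from its prediction by at most $1/n+\sqrt2\,c$, where $c$ is the cost of the epoch. For large $n$, this forces $c\ge1/20$.

*Total online cost.* Let $T=c_0n/m$, where $c_0>0$ is a small constant depending on $B$. We start new epochs as long as the total cost is below $T$, so there are at most $20T+1$ epochs.

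The updates of Steps 2–4 sum to zero. After an epoch of cost $c$, every double site therefore has $|\mu_0|\le1/2+1/n+c$, and the next epoch has $|a_i|\le2+c$. Thus Step 1 takes $O(T)$ rounds over all epochs, while Steps 2–4 take $O(m)$ rounds per epoch. For small $c_0$, these bounds show inductively that every epoch fits within the $n$ rounds. We fill the remaining rounds with alternating updates $\pm\Phi(u_1)$.

The player pays at least $T$. Also, $\|G_t\|=O(T+m)\le\lambda n/8$ for large $m$ and $n$. Lemma 1(a) gives $\mathcal E\ge T/2$, which is the first inequality.

*Hindsight cost.* The updates are now fixed. Draw $j$ uniformly from $\{1,\dots,\lfloor\sqrt n\rfloor\}$, and start with coefficient $j$ at every double site. This adds at most $B\sqrt n$ to the cost of the first round. We play Step 1 and the filling rounds at no cost.

After Step 1 of an epoch, the coefficient at $u_i$ is $j+\nu_i$, where $\nu_i$ is the signed count of all Step 1 updates at $u_i$ so far. Call the epoch *safe* if $|j+\nu_i|\ge m^s$ at every double site.

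In a safe epoch, play Steps 2–4 at each double site by Lemma 4, and store the updates at single sites exactly. This takes one SV per double site and at most $s-1$ further SVs. The latter serve either the one unfinished stencil or the single sites, never both. The budget $B$ is therefore respected, and the cost is $O(m^{-s-1})$ per round.

In an unsafe epoch, discard every update of Steps 2–4 at cost one each. In both cases the epoch ends with coefficients $j+\nu_i$.

Since $\nu_i$ does not depend on $j$, each epoch is unsafe with probability $O(m^s/\sqrt n)$. Some value of $j$ thus has total cost

$$O(nm^{-s-1}+m^s\sqrt n),$$

which is $O(nm^{-s-1})$ for large $n$. The norm of each model is at most $\|G_t\|$ plus this cost, hence at most $\lambda n/4$. Lemma 1(b) gives the second inequality. ■

Below, $o(1)$ denotes a quantity that tends to zero as $N$ grows, uniformly over streams.

**Corollary 1** (*No approximate minimization*) Let $1\le s\le B$, $K>0$, and $\theta>1/(s+1)$. No deterministic online strategy with budget $2B-s$ satisfies $\bar E\le K(\bar E_B^*)^\theta+o(1)$ on all streams.

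**Proof:** Letting $N$ grow in Theorem 1 would give $1/(Cm)\le KC^\theta m^{-\theta(s+1)}$ for all large $m$, which is false. ■

Taking $s=1$ excludes a constant factor with $2B-1$ SVs. Taking $s=B$ excludes every exponent above $1/(B+1)$ with equal budgets.

## 4. Budget Maintenance Strategies

Theorem 1 leaves room for randomized strategies, for restrictions on the inputs, and for budgets of at least $2B$. We examine these in turn.

### 4.1 Budget maintenance through randomization

A randomized player can hide its coefficients, so the construction above does not apply. We will search for them instead, using the fact that a coefficient can be detected from a distance of order $r\sqrt m$.

In the *evader problem*, an evader starts at $0$ and moves among the points $0,1,\dots,J$ of the line. Each request names one point. The evader must then be at another point, and it pays the distance moved. This is the $J$-server problem on $J+1$ points, with the evader as the uncovered point. Bubeck et al. (2023) proved that the randomized competitive ratio of the $J$-server problem is $\Omega(\log J)$ on every metric space with more than $J$ points. We need the following consequence.

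(∗) For every $K'$ there are $J$ and $\ell$ such that no randomized online evader has expected cost at most $K'\,\mathrm{opt}+1$ on all request sequences of length $\ell$, where $\mathrm{opt}$ is the hindsight cost.

To see this, note that a guarantee for length $\ell$ extends to shorter sequences by repeating the last request. Randomized evaders form a compact product of simplices, and the guarantee on each sequence is a closed condition. Guarantees for every $\ell$ would therefore give a single $K'$-competitive evader, which is impossible for large $J$.

**Theorem 2** (*Lower bound for randomized strategies*) Let $B\ge1$ and $K>0$. No randomized online strategy with budget $B$ satisfies $\mathbb E[\bar E]\le K\bar E_B^*+o(1)$ on all streams, even when the stream is fixed in advance.

**Proof:** Suppose that such a strategy exists, and consider its player from Lemma 1(a). Take $J$ and $\ell$ from (∗) with $K'=3203K$. Put $X=J\ell$, which bounds the cost of any evader. Choose a large perfect square $m$ and then a large integer $r$, and put $\Lambda=4rm$. Let $n=C'r$, where the large integer $C'$ does not depend on $r$.

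Use one double site $u$, $B-1$ single sites, and stencils with $s=1$. Define the player's *position* as

$$\pi_t=-\mu_0^u(\delta_1+\dots+\delta_t)/\Lambda .$$

Changing the position by $d$ costs at least $\Lambda|d|$.

We begin with $X\Lambda+2$ positive updates at each single site. Consider a run whose total cost is below $X\Lambda$. Then $|\pi_t|<X$ throughout, and after the initial updates every single block stays above one. By Lemma 2(a), the double block has $\sigma_{\min}\le1/n$ in every later round.

*Probes.* A *test* consists of $rm$ pairs of updates $\Phi(u),-\Phi(u)$. A *probe* at an integer $v$ consists of the following, in order: $|v|$ updates with sum $-v\Phi(u)$, a test, $r$ pushes, a second test, $r$ pulls, and $|v|$ updates with sum $v\Phi(u)$. Its updates sum to zero.

We claim that a probe that starts with $|\Lambda\pi_t-v|\le2r\sqrt m$ costs at least $r/200$. Suppose it costs less. Then $|\mu_0^u|\le3r\sqrt m$ during both tests. The pushes add $3r+O(r/m)$ to $\mu_1^u$, so $|\mu_1^u|\ge r$ throughout at least one test. In that test, Lemma 3 shows that adding $\Phi(u)$ to the nearly singular block gives $\sigma_{\min}\ge1/(99m)$. Restoring $\sigma_{\min}\le1/n$ costs at least $1/(200m)$. This happens $rm$ times, a contradiction.

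*Requests.* Given a request, call the other points of $\{0,\dots,J\}$ *allowed*. A *sweep* probes every multiple $v$ of $r\sqrt m$ such that $|v|\le(X+1)\Lambda$ and $v/\Lambda$ is at least $1/4$ away from every allowed point. It contains $O(X\sqrt m)$ probes.

Suppose that a sweep starts with the position at least $1/3$ away from every allowed point. Then one of its probes is within $r\sqrt m$ of $\Lambda\pi_t$. Either the player pays $r\sqrt m$ before this probe, or the claim applies. In both cases the sweep costs at least $r/200$.

We translate each request into $m$ sweeps. For large $C'$, the whole construction takes at most $\lambda n/8$ rounds. We fill the rest with alternating updates $\pm\Phi(u)$. The updates do not depend on the player's random choices.

*The induced evader.* Call the $i$-th request *good* if one of its sweeps starts at a position less than $1/3$ away from an allowed point, and let $\xi_i$ be the first such position. Otherwise let $\xi_i$ be the position at the start of its first sweep. A request that is not good costs at least $mr/200=\Lambda/800$.

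The evader simulates the sweeps and moves to an allowed point $z_i$ nearest to $\xi_i$. Put $z_0=\xi_0=0$ and regard index $0$ as good. If $i-1$ and $i$ are both good, then $|z_i-z_{i-1}|\le3|\xi_i-\xi_{i-1}|$. In every case $z_i$ is within distance one of the projection of $\xi_i$ onto $[0,J]$, so $|z_i-z_{i-1}|\le|\xi_i-\xi_{i-1}|+2$. Each request that is not good affects two of these differences. Summing gives

$$\text{evader's cost}\le3203\cdot(\text{player's cost})/\Lambda .$$

This also holds on runs of cost at least $X\Lambda$, since the evader never pays more than $X$. For large $C'$ we have $\lambda n/8\ge X\Lambda$, so Lemma 1(a) yields

$$\text{evader's cost}\le3203\,(\mathcal E+7/\lambda)/\Lambda.\tag{3}$$

*Hindsight cost.* Let $z_i^*$ be the positions of an optimal evader. Store the single sites exactly. Between the probes of request $i$, hold coefficient $\Lambda z_i^*$ at $u$. The changes of this coefficient cost $\Lambda\,\mathrm{opt}$ in total.

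Every probe has $|\Lambda z_i^*-v|\ge\Lambda/4=rm$. Its first and last parts are free, and by Lemma 4 its other $8rm$ rounds cost $O(r/m)$ using one SV. There are $O(\ell Xm^{3/2})$ probes, so the total cost is

$$\Lambda\big(\mathrm{opt}+O(\ell X/\sqrt m)\big).$$

Lemma 1(b) applies for large $C'$. Since $n/\Lambda$ does not depend on $r$, the assumed guarantee and (3) bound the evader's expected cost by

$$3203K\big(\mathrm{opt}+O(\ell X/\sqrt m)\big)+o(1)\qquad\text{as }r\to\infty .$$

For large $m$ and then large $r$, this contradicts (∗). ■

### 4.2 Budget maintenance on separated inputs

The preceding streams contain inputs that are very close to each other. An exponential loss remains when all distinct inputs are far apart.

**Theorem 3** (*Lower bound on separated inputs*) Let $1\le s\le B$, and let $N\ge N_0(B,\lambda)$ be even. For every deterministic online strategy with budget $2B-s$, there is a stream of length $N$ on which

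$$\bar E\ge\min\Big\{\frac\lambda{12},\frac1{5\sqrt B}\Big\}\qquad\text{and}\qquad\bar E_B^*\le3\sqrt B\,e^{-s^2/(4B)}.$$

The stream uses a set of $2B-s+1$ inputs whose kernel matrix has eigenvalues in $[1/2,2]$. The second bound is attained with SVs in this set.

**Proof:** Let $n=N/2$ and use $Q=2B-s+1\le2B$ single sites. In each round, choose a site with $|\mu_0^{u_i}(V_{t-1})|\le1/n$, which exists by Lemma 2(a). Present $\Phi(u_i)$ on odd visits to this site and $-\Phi(u_i)$ on even visits. All coefficients of $G_t$ then belong to $\{0,1\}$.

Between consecutive visits to a site, the errors $\delta_t$ must change its moment by at least $1-3/n$. There are at least $n-Q$ such pairs of visits. By Lemma 2(c), $\sum_i|\mu_0^{u_i}(\delta_t)|\le\sqrt{2Q}\,\|\delta_t\|$. The player therefore pays at least $(n-Q)(1-3/n)/\sqrt{2Q}$, and Lemma 1(a) gives the first bound.

For the second bound, let $R=\sum_i\rho_i\Phi(u_i)$ with independent uniform $\rho_i\in\{0,1\}$. Play $G_t-R$ if it has at most $B$ nonzero coefficients, and play zero otherwise. The number of nonzero coefficients is binomial with parameters $Q$ and $1/2$. By Hoeffding's inequality, it exceeds $B$ with probability

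$$p\le e^{-(s+1)^2/(2Q)}\le e^{-s^2/(4B)}.$$

Since $\|G_t-R\|\le\sqrt{2Q}$, the start adds at most $\sqrt{2Q}$ to the cost, and each exceptional round adds at most $2\sqrt{2Q}$. Some $R$ thus has cost at most $\sqrt{2Q}(1+2np)$. Lemma 1(b) completes the proof. ■

For fixed $\lambda$ and $0<\gamma\le1$, a budget of $(2-\gamma)B$ therefore leaves a ratio that is exponential in $B$.

### 4.3 Budget maintenance through shrinking

We now allow any kernel and any number of classes. Each SV $x$ has a vector $\boldsymbol\alpha_x$ of class coefficients, and copies of an input share one SV. Each update in the maintenance game adds a vector to the coefficients of one input.

The *shrinking* strategy with budget $B'$ acts when there are $B'+1$ nonzero coefficient vectors. It computes the smallest of their norms, $\tau$, and moves each of them a distance $\tau$ toward zero. At least one SV disappears.

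**Theorem 4** (*Upper bound with twice the budget*) Let $B'\ge2B$. Suppose that all inputs belong to a set $\mathcal X$ in which every kernel matrix of at most $B'+1$ distinct points has eigenvalues in $[\kappa_-,\kappa_+]$, where $\kappa_->0$. Then the cost of shrinking is at most

$$\sqrt{\frac{\kappa_+}{\kappa_-}}\cdot\frac{\sqrt{(B'+1)(2B+1)}}{B'+1-2B}$$

times the cost of any player that receives the same updates and keeps at most $B$ SVs, all in $\mathcal X$.

**Proof:** Let $\boldsymbol\alpha_x^*$ and $\delta_t^*$ be the coefficients and errors of the other player. The potential $\Psi=\sum_x\|\boldsymbol\alpha_x-\boldsymbol\alpha_x^*\|$ starts at zero and is unchanged when both players receive an update.

Let the other player move first. Its error is supported on at most $2B+1$ points, so $\Psi$ increases by at most $\sqrt{(2B+1)/\kappa_-}\,\|\delta_t^*\|$.

Now consider a shrinking step of size $\tau_t$, with $\tau_t=0$ if none is needed. At least $B'+1-B$ of the affected inputs have $\boldsymbol\alpha_x^*=0$, and their terms decrease by $\tau_t$. At most $B$ terms increase, each by at most $\tau_t$. Since $\Psi\ge0$,

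$$(B'+1-2B)\sum_t\tau_t\le\sqrt{(2B+1)/\kappa_-}\,\sum_t\|\delta_t^*\|.$$

A shrinking step costs at most $\sqrt{\kappa_+(B'+1)}\,\tau_t$, which gives the claim. ■

On the inputs of Theorem 3, the ratio is $O(B)$ with budget $2B$ and $O(1/\gamma)$ with budget $(2+\gamma)B$, for $0<\gamma\le1$. The threshold of two is therefore sharp for the maintenance game on separated inputs.

Multiplying both models by a common factor in $[0,1]$ does not increase $\Psi$. Theorem 4 thus applies to any run of multi-class BPegasos on $\mathcal X$, provided that the competitor is given the updates and projection factors of that run.

## 5. Conclusion

We showed that the average gradient error of budgeted Pegasos cannot be minimized online within a constant factor on worst-case Gaussian-kernel streams. This holds for deterministic strategies with less than twice the hindsight budget and for randomized strategies with the same budget. The bounds concern $\bar E$, the quantity that maintenance strategies are designed to minimize, and they do not imply lower bounds on classification error. We have not determined whether the exponent $1/(s+1)$ is optimal, or whether a budget of $O(B)$ gives a bounded ratio when inputs may be arbitrarily close.
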